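# The Loss Curves of Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The I-MDSE and I-MDCE relations identify the area under the minimum loss curve of a discrete diffusion model with the entropy of the data. We determine which shapes this curve can have. For any token-wise forward process, the per-token loss curves and their limits are exactly the expected one-token losses along reverse martingales in the simplex. Each is realized at length $L$ with information error $O(L^{-1/2})$, and this order is optimal in general. For uniform noise on two symbols the characterization becomes a single-crossing rule, whereas for three or more symbols the constraints have memory.

We then determine what the masked loss curve implies about other noise. Given the entire masked curve, we find the exact range of the information that survives an arbitrary token channel. For uniform noise, both endpoints are explicit for every vocabulary size. In the binary case, the lower endpoint improves Samorodnitsky's strengthening of Mrs. Gerber's Lemma, by a factor that can be arbitrarily large. These constraints also govern the pointwise curves of a typical sequence.

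## 1 Introduction

A discrete diffusion model is trained to undo a random corruption of its tokens at every noise level (Austin et al., 2021; Lou et al., 2024). The smallest attainable loss, as a function of the noise level, depends only on the data and the forward process. Jeon et al. (2025) showed that this *loss curve* is the rate at which mutual information decays. They proved this for the minimum denoising score entropy (I-MDSE) and, under masking, for the minimum denoising cross-entropy (I-MDCE).

These identities fix the area under the curve but leave its shape open. For Gaussian noise, the I-MMSE relation (Guo et al., 2005) was followed by a theory of shape, built on the single-crossing property and on superposition codes (Guo et al., 2011; Bustin and Shamai, 2013). The discrete setting raises a further issue, because the same data have one curve for each forward process, all with the same area.

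In this work, we ask which functions are loss curves, and how much the masked curve determines about the others.

We first characterize the loss curves of any token-wise process in terms of a single token (Theorem 3.1). This gives all linear inequalities between losses at different times that hold at every sequence length. For uniform noise, it gives a necessary and sufficient single-crossing rule on two symbols, and shows that no rule of that kind describes larger vocabularies (Theorems 3.4 and 3.5).

We then fix the whole masked curve and find the exact range of the information surviving any other token channel (Theorems 4.1 and 4.2). In information theory, such questions are called entropy characterization problems, and the classical solution covers a pair of channels (Csiszár and Körner, 2011, Chapter 15). Our results cover a continuum of degraded channels, and all erasure channels together with one arbitrary channel.

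Finally, we transfer the constraints to individual sequences, and use them to sharpen the entropy bound given by an imperfect binary score network.

## 2 Preliminaries

### 2.1 Token-Wise Diffusion and Its Loss Curve

Let $x_0\sim p$ be a sequence in $[N]^L$, with $N\ge2$. Each token follows an independent copy of a continuous-time Markov chain on a finite set containing $[N]$, with transition kernel $P_t$. A noise schedule only changes the clock, so we take the chain to be time-homogeneous. We assume that $P_t(\cdot\mid a)$ has a limit as $t\to\infty$ that does not depend on $a$.

Logarithms are natural, $\Delta$ is the probability simplex on $[N]$, and $u$ is its center. Constants $C$ are absolute, and constants $C_N$ depend only on $N$.

For a channel $W$ from $[N]$ to a finite set, let $i_W(\mu)$ be the mutual information under the input law $\mu\in\Delta$. If $y$ is obtained by passing each token of $x_0$ independently through $W$, put
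$$I_p(W)=\tfrac1L I(x_0;y).$$
The *loss curve* of $p$ is $m_p(t)=\mathrm{mdse}(t)/L$, where $\mathrm{mdse}(t)$ is the minimum expected denoising score entropy at time $t$. The I-MDSE relation (Jeon et al., 2025, Theorems 3.1 and 3.2) states that
$$m_p(t)=-\frac{d}{dt}I_p(P_t),\qquad I_p(P_t)=\int_t^\infty m_p(r)\,dr. \tag{1}$$
For one token with law $\mu$, we write $i_t=i_{P_t}$ and $\psi_t(\mu)=-\partial_t i_t(\mu)$.

### 2.2 Masked and Uniform Noise

The masking channel $\mathsf M_\alpha$ keeps a token with probability $\alpha$ and masks it otherwise, so $i_{\mathsf M_\alpha}=\alpha H$. The *masked curve* of $p$ is $F_p(\alpha)=I_p(\mathsf M_\alpha)$. By I-MDCE,
$$F_p'(1-\lambda)=\frac{\mathrm{mdce}(\lambda)}{\lambda L},$$
so knowing $F_p$ is the same as knowing the minimum cross-entropy at every mask rate $\lambda$.

The uniform channel $\mathsf U_\rho$ keeps a token with probability $\rho$ and otherwise redraws it from $u$. Masked and uniform diffusion correspond to $\alpha=e^{-t}$ and $\rho=e^{-t}$.

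### 2.3 Known Comparisons for Binary Tokens

For $N=2$, describe $\mu$ by its bias $b=\mu(1)-\mu(2)$, and let
$$\varphi(b)=\log2-H(\mu)=\sum_{n\ge1}\frac{b^{2n}}{2n(2n-1)}.$$
Then $i_{\mathsf U_\rho}(\mu)=\varphi(\rho)-\varphi(\rho b)$. Write this quantity as $\Gamma_\rho(H(\mu))$. The function $\Gamma_\rho$ is convex (Wyner and Ziv, 1973), and its slope $\rho\operatorname{artanh}(\rho b)/\operatorname{artanh}b$ lies in $[0,\rho^2]$. Every binary $p$ satisfies
$$\Gamma_\rho\!\left(\frac{F_p(\rho^2)}{\rho^2}\right)\le I_p(\mathsf U_\rho)\le F_p\!\left(\frac{\varphi(\rho)}{\log2}\right). \tag{2}$$
The upper bound is classical. The lower bound is Samorodnitsky's (2016) strengthening of Mrs. Gerber's Lemma, in the form that Ordentlich (2016, Proposition 1) derives from Polyanskiy and Wu (2017). Erez et al. (2024) improve it when $p$ is uniform on a linear code.

## 3 The Shape of the Loss Curve

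This section concerns a single forward process. Proofs for this section and the next are in Appendix C.

### 3.1 Posterior Paths: A Characterization for Every Forward Process

A *posterior path* is a $\Delta$-valued reverse martingale $(\mu_t)$, meaning that
$$\mathbb E[\mu_s\mid \mu_r,\ r\ge t]=\mu_t\qquad(s<t).$$
It describes the belief about one token as side information is withdrawn. Define
$$\mathcal K=\bigl\{\,t\mapsto\mathbb E\,\psi_t(\mu_t)\ :\ (\mu_t)_{t>0}\text{ is a posterior path}\,\bigr\}.$$
This set does not involve $L$.

**Theorem 3.1 (Characterization of Loss Curves).**

1. Every loss curve $m_p$ belongs to $\mathcal K$.
2. For every $m\in\mathcal K$ and every $L$, there is a distribution $p_L$ on $[N]^L$ with
$$\sup_{t\ge0}\left|I_{p_L}(P_t)-\int_t^\infty m(r)\,dr\right|\le\frac{C_N}{\sqrt L}.$$
3. These distributions satisfy $m_{p_L}\to m$ in $L^1(0,\infty)$, and $\mathcal K$ is exactly the $L^1$ closure of the set of loss curves.
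4. For masked diffusion, there is an $m\in\mathcal K$ for which the error in part 2 is at least $\log N/(32\sqrt L)$, for every $L$ and every $p_L$.

In part 1, $\mu_t$ is the posterior of a random token given the other noisy tokens. Part 2 says that this special origin imposes no further constraint on the curve.

The characterization is computable. Write $\operatorname{cav}$ for the least concave majorant on $\Delta$.

**Corollary 3.2 (All Linear Inequalities).** Fix $0<t_1<\dots<t_r$ and real weights $w_1,\dots,w_r$. Set $V_1=w_1\psi_{t_1}$ and $V_{k+1}=w_{k+1}\psi_{t_{k+1}}+\operatorname{cav}V_k$. Then
$$\sup_{L,\,p}\ \sum_{k=1}^r w_k\,m_p(t_k)=\max_{\mu\in\Delta}V_r(\mu).$$

### 3.2 Single Crossing: Explicit Rules for Masked and Uniform Diffusion

**Masked noise.** Call $F:[0,1]\to\mathbb R$ *admissible* if it is concave, nondecreasing and $(\log N)$-Lipschitz, with $F(0)=0$. Concavity of $F_p$ is a form of Han's (1978) inequality, and there is no other constraint on its shape.

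**Corollary 3.3 (Masked Curves).** The uniform limits of masked curves are exactly the admissible functions.

**Uniform noise on two symbols.** Let $j(x)=x\operatorname{artanh}x$. Independent tokens of bias $b$ have the loss curve $j(e^{-t})-j(e^{-t}b)$. These curves serve as coordinates for all the others.

**Theorem 3.4 (Single Crossing Is Necessary and Sufficient).** For uniform diffusion with $N=2$, a function $m$ belongs to $\mathcal K$ if and only if
$$m(t)=j(e^{-t})-j\bigl(e^{-t}\beta(t)\bigr) \tag{3}$$
for a nonincreasing function $\beta:(0,\infty)\to[0,1]$.

Thus, once a loss curve is at or above the curve of an i.i.d. source, it stays there. For example, a uniform bit repeated twice has $\beta(t)=e^{-t}$.

**Larger vocabularies.** In both cases above, the permitted future of a curve depends only on its present value. Call $\mathcal K$ *memoryless* if, whenever two continuous members agree at some time, the curve that follows the first until that time and the second afterwards also belongs to $\mathcal K$. Any set described by a single-crossing rule, or by a first-order differential inequality, has this property.

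**Theorem 3.5 (Memory for Three or More Symbols).** For uniform diffusion, $\mathcal K$ is memoryless if and only if $N=2$.

## 4 Extending the Characterization: Other Noise, Single Sequences, and Learned Scores

### 4.1 From Masking to Any Channel: A Generalization

For admissible $F$, put
$$h_F=F'(0+),\qquad F^*(h)=\max_{0\le\alpha\le1}\{F(\alpha)-\alpha h\}.$$
A *path for $F$* is a posterior path $(\mu_h)_{0\le h\le h_F}$ indexed by its mean entropy, so that $\mathbb EH(\mu_h)=h$. Its value at a channel $W$ is
$$v_W(F,\mu)=\min_{0\le h\le h_F}\bigl\{F^*(h)+\mathbb E\,i_W(\mu_h)\bigr\}.$$
Let $\underline v_W(F)$ and $\overline v_W(F)$ be the infimum and supremum of this value over all paths for $F$.

**Theorem 4.1 (Exact Range Given the Masked Curve).** Let $W$ be any token channel.

1. Every distribution $p$, of any length, satisfies $\underline v_W(F_p)\le I_p(W)\le\overline v_W(F_p)$.
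2. For every admissible $F$, every $g\in[\underline v_W(F),\overline v_W(F)]$ and every $L$, there is a distribution $p$ on $[N]^L$ with
$$\|F_p-F\|_\infty+|I_p(W)-g|\le\frac{C\log N}{\sqrt L}.$$

For $W=P_t$, this determines how much area another diffusion's loss curve can have beyond time $t$.

For uniform noise, both optimizations can be solved. Fix $\rho\in(0,1)$. Let $\mu^\theta=\theta\delta_1+(1-\theta)u$, let $u_k$ be uniform on $k$ symbols, and put
$$c_k=i_{\mathsf U_\rho}(u_k),\qquad \alpha_k=\frac{c_{k+1}-c_k}{\log(1+1/k)}.$$

**Theorem 4.2 (Masked versus Uniform Diffusion).** For every $N$ and every admissible $F$,
$$\underline v_{\mathsf U_\rho}(F)=\max_{0\le\alpha\le1}\ \min_{0\le\theta\le1}\bigl\{F(\alpha)+i_{\mathsf U_\rho}(\mu^\theta)-\alpha H(\mu^\theta)\bigr\}, \tag{4}$$
$$\overline v_{\mathsf U_\rho}(F)=\min_{1\le k<N}\bigl\{F(\alpha_k)+c_k-\alpha_k\log k\bigr\}. \tag{5}$$
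A single sequence of distributions with masked curves tending to $F$ approaches (5) for all $\rho$ at once. When $N=2$, the same holds for (4), which then equals
$$\min_{0\le h\le\log2}\{F^*(h)+\Gamma_\rho(h)\}. \tag{6}$$

For $N=2$, formula (5) is the upper bound in (2). That bound therefore cannot be improved, even with the whole masked curve in hand. The lower bound in (2) can be, as Section 5 shows.

### 4.2 Pointwise Curves: A Variant

For an individual sequence $x$ in the support of $p$, let
$$I_{p,x}(W)=\tfrac1L D_{\mathrm{KL}}\bigl(W^{\otimes L}(\cdot\mid x)\,\big\|\,pW^{\otimes L}\bigr).$$
By the pointwise I-MDSE relation, $L\,I_{p,x}(P_t)=\int_t^\infty\mathrm{mdse}(x,r)\,dr$.

**Theorem 4.3 (Typical Sequences).** With probability at least $1-2e^{-\sqrt L}$ over $x\sim p$, there is a distribution $p'$ on $[N]^L$ such that
$$|I_{p,x}(W)-I_{p'}(W)|\le C_N/\sqrt L$$
simultaneously for all $W=P_t$ and all $W=\mathsf M_\alpha$.

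The integrated curves of a typical sequence are thus uniformly close to curves that obey Theorems 3.1 and 4.1. No stationarity or mixing is assumed.

### 4.3 Entropy Bounds from a Learned Score: An Application

The expected per-token loss $\ell(t)$ of a score network is at least $m_p(t)$, so $\int\ell$ bounds $H(p)/L$ from above. If $\ell$ has an impossible shape, this bound can be lowered without retraining.

**Corollary 4.4 (Optimal Shape Correction).** Consider uniform diffusion with $N=2$. Let $\beta_\ell(t)$ be the least $b\in[0,1]$ with $j(e^{-t})-j(e^{-t}b)\le\ell(t)$. Define $\ell^\star$ by (3), using $\beta(t)=\sup_{r\ge t}\beta_\ell(r)$. Then $\ell^\star$ is the largest member of $\mathcal K$ below $\ell$, and
$$\frac{H(p)}L\le\int_0^\infty\ell^\star(t)\,dt\le\int_0^\infty\ell(t)\,dt.$$

## 5 Examples

We take $N=2$ throughout this section.

**Comparison with Samorodnitsky's bound.** Put $h_0=F(\rho^2)/\rho^2$ and $\alpha=\Gamma_\rho'(h_0)\le\rho^2$. Concavity of $F$ gives $F(\alpha)\ge\alpha h_0$. Convexity of $\Gamma_\rho$ gives $\Gamma_\rho(h)-\alpha h\ge\Gamma_\rho(h_0)-\alpha h_0$ for all $h$. Hence (4) is always at least the lower bound in (2).

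The ratio is unbounded. Fix $\rho$, take $F(\alpha)=\min\{\alpha\log2,\varepsilon\}$, and let $\varepsilon\to0$. A token whose rarer symbol has probability $q$ has $i_{\mathsf U_\rho}=O(q)$ and $H\sim q\log(1/q)$. The lower bound in (2) is therefore $O(\varepsilon/\log(1/\varepsilon))$.

On the other hand, $i_{\mathsf U_\rho}\ge2\varphi(\rho)q$ by concavity, and $H\le q\log(e/q)$. Taking $\alpha=\varepsilon/\log2$ in (4) gives
$$\underline v_{\mathsf U_\rho}(F)\ge\varepsilon-\alpha e^{-2\varphi(\rho)/\alpha}=(1-o(1))\,\varepsilon.$$
The total entropy per token is $\varepsilon$. So (4) shows that almost all of it survives, where (2) accounts for a vanishing fraction.

**A sharp masked transition.** Take $F(\alpha)=\min\{\alpha,\frac12\}\log2$, the curve of a rate-$\frac12$ code that achieves erasure capacity. The exact range under uniform noise is
$$\Bigl[\ \varphi(\rho)+\min_{0\le b\le1}\bigl\{\tfrac12\varphi(b)-\varphi(\rho b)\bigr\},\ \ \min\bigl\{\varphi(\rho),\tfrac12\log2\bigr\}\ \Bigr].$$
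By the series for $\varphi$, the left endpoint equals $\varphi(\rho)$ exactly when $\rho^2\le\frac12$. Since $\varphi'(1-)=\infty$, it is below $\frac12\log2$ for every $\rho<1$. This masked curve therefore determines $I_p(\mathsf U_\rho)$ in the limit exactly when $\rho^2\le\frac12$.

## 6 Conclusion

We characterized the loss curves of token-wise discrete diffusion through one-token martingales, and found exactly what a masked curve implies about any other single channel. These results complement the area identities I-MDSE and I-MDCE with a description of shape.

## Appendix A: Related Works

**Loss curves.** The leave-one-out formula behind Theorem 3.1(1), and its behavior under degradation, come from the generalized EXIT calculus of Méasson et al. (2009). The same posterior appears in recent diffusion work (Gourevitch et al., 2026; Casado Noguerales et al., 2026). Codes and hierarchical mixtures have been used to produce particular curves and transitions (Chen et al., 2025; Wainwright, 2026; Chen and Wang, 2026). Our construction is superposition coding (Cover, 1972; Bergmans, 1973), whose Gaussian MMSE curves were studied by Merhav et al. (2010) and Bustin and Shamai (2013). Section 3 adds the complete description of the discrete curves, the optimal approximation rate, and the dichotomy for uniform noise.

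**Channel comparison.** For one fixed $\alpha$, identity (10) below is the classical two-channel telescoping identity (Körner and Marton, 1977; Csiszár and Körner, 2011). The new step is to combine these identities over all $\alpha$ into one martingale, and to show that the resulting constraints are exhaustive. The one-token minimizers $\mu^\theta$ are known (Witsenhausen and Wyner, 1975; Gu and Polyanskiy, 2023), and the convex–concave argument of Lemma C.4 follows the method of Harremoës and Topsøe (2001). The partition used for Theorem 4.3 is in the spirit of Graves and Wong (2014).

## Appendix B: Discussion and Limitations

**Conceptual Intuition.** The distributions we construct are trees of increasingly precise descriptions of a sequence. The branching number of each layer is chosen so that the layer becomes decodable at a prescribed noise level. At that level, the context reveals the coarser layers and essentially nothing about the finer ones. This is how a prescribed martingale produces a loss curve.

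**Limitations.** The characterizations concern limits in $L$, and do not list the curves attained exactly at a given length. Theorem 4.1 couples a whole masked curve with one other channel, and we do not determine all possible pairs of whole curves. The extremal distributions are random codes, so natural text may occupy a much smaller range. We report no experiments.

## Appendix C: Proofs of Theorems

We say that a random posterior $\pi'$ *refines* $\pi$ if $\mathbb E[\pi'\mid\pi]=\pi$. By Jensen's inequality, refinement cannot increase the mean of a concave function.

### C.1 One-Token Facts

**Lemma C.1.**

(a) The functions $i_W$, $H-i_W$ and $\psi_t$ are nonnegative and concave on $\Delta$.

(b) The function $\psi$ is continuous on $(0,\infty)\times\Delta$. It is bounded by $\bar\psi(t):=N\psi_t(u)$, and $\int_0^\infty\bar\psi=N\log N$.

(c) The set $\mathcal K$ is compact in $L^1$. If $m_n\in\mathcal K$ converge to $f$ in $L^1$, then $m_n(t)\to f(t)$ wherever $f$ is continuous.

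*Proof.* (a) For a Markov chain $U\to X\to Y\to Y'$,
$$I(X;Y)-I(X;Y')=I(U,X;Y\mid Y')\ge I(X;Y\mid Y',U).$$
So $i_W-i_{W'}$ is nonnegative and concave whenever $W'$ is a degradation of $W$. This covers $i_W$, $H-i_W$ and the difference quotients $(i_t-i_{t+s})/s$.

(b) The set of pairs with $P_t(y\mid a)>0$ does not depend on $t>0$. Summing over this set,
$$\psi_t(\mu)=-\sum_{a,y}\mu(a)\,\partial_tP_t(y\mid a)\,\log\frac{P_t(y\mid a)}{(\mu P_t)(y)}.$$
This is continuous because $\mu(a)P_t(y\mid a)\le(\mu P_t)(y)\le1$. For each $\mu$ there is a $\mu'\in\Delta$ with $u=\frac1N\mu+(1-\frac1N)\mu'$, so (a) gives $\psi_t(\mu)\le N\psi_t(u)$. Finally, $\int_0^\infty\psi_t(u)\,dt=H(u)$.

(c) Take paths $\mu^n$ with curves $m_n$. Along a subsequence, their restrictions to rational times converge in law to some $(\mu_q)$. The martingale identities, tested against continuous functions, pass to the limit. Extend the limit to all times by setting $\mu_t=\mathbb E[\mu_q\mid\mu_r,\ r\ge t\text{ rational}]$ for any rational $q\le t$.

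For rationals $q<t<r$,
$$\mathbb E\psi_t(\mu^n_q)\le m_n(t)\le\mathbb E\psi_t(\mu^n_r).$$
The two bounds converge to $\mathbb E\psi_t(\mu_q)$ and $\mathbb E\psi_t(\mu_r)$. Outside a countable set of times $t$, the monotone function $\mathbb E|\mu_t|^2$ is continuous, and there $\mu_q,\mu_r\to\mu_t$ in mean square as $q,r\to t$. Hence $m_n(t)\to\mathbb E\psi_t(\mu_t)$ almost everywhere. Domination by $\bar\psi$ gives convergence in $L^1$.

For the last claim, every $m\in\mathcal K$ satisfies $m(t)\ge m(s)-\|\psi_t-\psi_s\|_\infty$ for $s<t$. Average this inequality over short intervals on either side of the continuity point. ∎

### C.2 A Layered Construction

The first lemma controls fluctuations independently of the number of layers.

**Lemma C.2.** Let $X\in[N]$, let $\mathcal F_0\subset\dots\subset\mathcal F_n$ be a filtration, and put $\nu_k=\mathbb P(X\in\cdot\mid\mathcal F_k)$ and $s_k=-\log\nu_k(X)$. For $L$ independent copies $s^1,\dots,s^L$ of this process,
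$$\mathbb E\max_k\Bigl|\sum_{i=1}^L(s^i_k-\mathbb Es_k)\Bigr|\le C\sqrt L\log N.$$

*Proof.* Work in the filtration $\mathcal H_k=\mathcal F_k\vee\sigma(X)$. On the event $X=a$,
$$\mathbb E[e^{s_{k+1}}\mid\mathcal H_k]=\frac{\mathbb P(\nu_{k+1}(a)>0\mid\mathcal F_k)}{\nu_k(a)}\le e^{s_k}.$$
Also $\mathbb Ee^{s_0}\le N$. The maximal inequality gives $\mathbb P(s^*>z)\le Ne^{-z}$ for $s^*=\max_ks_k$, so $\|s^*\|_2\le C\log N$.

By Jensen's inequality, $s_k$ is a nonnegative supermartingale. Write its Doob decomposition as $s_k=Z_k-A_k$, with $A$ predictable and nondecreasing and $A_0=0$. Since $\mathbb E[A_n-A_{k-1}\mid\mathcal H_{k-1}]\le s_{k-1}$,
$$\mathbb EA_n^2\le2\,\mathbb E\sum_k(A_k-A_{k-1})(A_n-A_{k-1})\le2\,\mathbb E[A_ns^*].$$
Thus $\|A_n\|_2$ and $\|Z_n\|_2$ are at most $C\log N$. Doob's inequality bounds the contribution of $\sum_iZ^i_k$.

By symmetrization, the contribution of $A$ is at most $C\,\mathbb E\max_k|\sum_ig_iA^i_k|$, with independent standard Gaussians $g_i$. Condition on the processes $A^i$, and set $\tau_k=\sum_i(A^i_k)^2$. The Gaussian increment between indices $k<l$ has variance
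$$\sum_i(A^i_l-A^i_k)^2\le\tau_l-\tau_k.$$
The Sudakov–Fernique comparison with Brownian motion at the times $\tau_k$ bounds the conditional expected maximum by $2\sqrt{\tau_n}$. Its mean is at most $2\sqrt L\,\|A_n\|_2$. ∎

**Lemma C.3.** Let $\nu_0,\dots,\nu_n$ be a $\Delta$-valued martingale ending at a vertex $\nu_n=\delta_X$, and let $0=R_0\le\dots\le R_n$. For any list of $r$ channels and any $L$, there is a distribution $p$ on $[N]^L$ such that every listed $W$ satisfies
$$\Bigl|I_p(W)-\min_k\{R_k+\mathbb E\,i_W(\nu_k)\}\Bigr|\le\frac{C\log N}{\sqrt L}+\frac{n+\log(r+1)}L.$$

*Proof.* Take a rooted tree in which each vertex of depth $k-1$ has $B_k=\lceil e^{L(R_k-R_{k-1})}\rceil$ children. Then
$$e^{LR_k}\le B_1\cdots B_k\le2^ne^{LR_k}.$$
Label the tree independently for each position $i\le L$. The root receives a sample of $\nu_0$. Each vertex of depth $k$ receives a fresh sample from the conditional law of $\nu_k$ given the labels of its ancestors. Every leaf then carries a word in $[N]^L$.

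Let $\mathcal C$ be the collection of labels. Let $w$ be a uniform leaf, $x$ its word, and $y$ the output of $x$ through $W$. Write $p_{\mathcal C}$ for the law of $x$ given $\mathcal C$. The labels $(\nu^i_k)_k$ on the path to $w$ are $L$ independent copies of the martingale.

*Upper bound.* Let $w_k$ be the ancestor of $w$ at depth $k$. Given $\nu^i_k$, the token $x^i$ has law $\nu^i_k$. Therefore
$$\begin{aligned}
L\,\mathbb EI_{p_{\mathcal C}}(W)&\le H(w_k)+H(y\mid\mathcal C,w_k)-H(y\mid x)\\
&\le H(w_k)+\sum_i\bigl[H(y^i\mid\nu_k^i)-H(y^i\mid x^i)\bigr]\\
&\le LR_k+n+L\,\mathbb E\,i_W(\nu_k).
\end{aligned}$$

*Lower bound.* Condition on $w$, the labels on its path, and $y$. If a leaf's last common ancestor with $w$ has depth $k$, its word has conditional law $\bigotimes_i\nu^i_k$. Such leaves form a fraction at most $e^{-LR_k}$ of all leaves. So the conditional mean of $(p_{\mathcal C}W^{\otimes L})(y)$ is at most
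$$\sum_ke^{-LR_k}\prod_i(\nu^i_kW)(y^i).$$
Put $S_k=\sum_i\log[W(y^i\mid x^i)/(\nu^i_kW)(y^i)]$, which has mean $L\,\mathbb E\,i_W(\nu_k)$. Jensen's inequality gives
$$L\,\mathbb EI_{p_{\mathcal C}}(W)\ge-\mathbb E\log\sum_ke^{-LR_k-S_k}\ge\mathbb E\min_k\{LR_k+S_k\}-\log(n+1).$$
By Bayes' rule, each summand of $S_k$ is the difference of two processes of the kind in Lemma C.2. Their filtrations are $\sigma(\nu^i_0,\dots,\nu^i_k)$ and $\sigma(\nu^i_0,\dots,\nu^i_k,y^i)$. Hence $\mathbb E\max_k|S_k-\mathbb ES_k|\le C\sqrt L\log N$.

*One distribution for all channels.* By Carathéodory's theorem, the mean of the vector $(I_{p_{\mathcal C}}(W))_W\in\mathbb R^r$ is a convex combination of $r+1$ of its values. Let $p$ be the corresponding mixture. For any mixture with component index $T$,
$$0\le I(x;y)-I(x;y\mid T)=I(T;y)\le H(T). \tag{7}$$
Here $H(T)\le\log(r+1)$, which completes the proof. ∎

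### C.3 Theorem 3.1 and Corollaries 3.2 and 3.3

**Part 1.** Let $J$ be a uniform position, and set
$$\mu_t=\mathbb P(x_0^J\in\cdot\mid J,\ x_t^{-J}),$$
where $x_t^{-J}$ omits position $J$. By the Markov property, conditioning also on $(x_r^{-J})_{r\ge t}$ changes nothing. So $(\mu_t)$ is a posterior path.

The function $I(x_0;x^1_{t_1},\dots,x^L_{t_L})$ is smooth on $(0,\infty)^L$, since each probability involved is smooth and either always positive or always zero. By the chain rule, it equals a term independent of $t_i$ plus the mean of $i_{t_i}$ at the posterior of $x_0^i$ given the other observations. Summing the partial derivatives on the diagonal and using (1) gives $m_p(t)=\mathbb E\psi_t(\mu_t)$.

**Part 2.** Let $m(t)=\mathbb E\psi_t(\mu_t)$, and define
$$G(t)=\int_t^\infty m,\qquad R(s)=G(s)-\mathbb E\,i_s(\mu_s).$$
For $0<s<\infty$ and $0\le t\le\infty$,
$$R(s)+\mathbb E\,i_t(\mu_s)-G(t)=\int_s^t\mathbb E[\psi_r(\mu_r)-\psi_r(\mu_s)]\,dr\ge0, \tag{8}$$
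because the integrand is nonnegative for $r>s$ and nonpositive for $r<s$. Taking $t=\infty$ shows that $R\ge0$. It also shows that $R$ is nonincreasing, since lowering $s$ enlarges both the integrand and the range of integration.

Let $n=\lceil\sqrt L\rceil+1$. Choose $t_1>\dots>t_{n-1}$ that divide the measure $\bar\psi(t)\,dt$ into $n$ equal parts. Define the layers as follows:

- $\nu_0=\mathbb E\mu_{t_1}$ and $R_0=0$.
- $\nu_k=\mu_{t_k}$ and $R_k=R(t_k)$ for $0<k<n$.
- $\nu_n=\delta_X$ with $X$ drawn from $\nu_{n-1}$, and $R_n=G(0)$.

Apply Lemma C.3 to the channels $P_{t_l}$. For $W=P_{t_l}$, the term $k=l$ in the minimum equals $G(t_l)$. The other terms are no smaller. This follows from (8) for $0<k<n$, from concavity of $\psi_r$ for $k=0$, and from $G(0)\ge G(t_l)$ for $k=n$.

The claim therefore holds at the grid points. On each grid cell, both $G$ and $t\mapsto I_p(P_t)$ vary by at most $N\log N/n$, so it holds everywhere.

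**Part 3.** By Lemma C.1(c), every subsequence of $(m_{p_L})$ has a further subsequence converging in $L^1$. By part 2, the limit has the same tail integrals as $m$, so it equals $m$. The description of the closure follows from part 1 and the compactness of $\mathcal K$.

**Corollary 3.2.** For any posterior path, induction and Jensen's inequality give
$$\sum_{l\le k}w_l\,\mathbb E\psi_{t_l}(\mu_{t_l})\le\mathbb EV_k(\mu_{t_k}).$$
For equality at $k=r$ with value $\max V_r$, start at a maximizer of $V_r$. Successively split each value of $\mu_{t_{k+1}}$ into finitely many points attaining $\operatorname{cav}V_k$. This is possible because the concave envelope of a continuous function on a simplex is continuous and is attained by a finite mixture. Hold the resulting path constant near each $t_k$, and apply part 3 and Lemma C.1(c).

**Corollary 3.3.** Under masking, $\psi_t=e^{-t}H$, so $F'(e^{-t})=\mathbb EH(\mu_t)$. This is nondecreasing in $t$ and lies in $[0,\log N]$. Conversely, any such function $h(t)$ arises by revealing a uniform token on nested events of probability $1-h(t)/\log N$. Now apply parts 1 and 2.

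**Part 4.** Take $F(\alpha)=\min\{\alpha,\frac12\}\log N$. By the proof of part 1, $F_p'(\alpha)=\mathbb E\,a(\xi)$, where $\xi\sim\mathrm{Bin}(L-1,\alpha)$ and $0\le a\le\log N$. Hence, on $[\frac14,\frac34]$,
$$|F_p''(\alpha)|=\frac{|\operatorname{Cov}(a(\xi),\xi)|}{\alpha(1-\alpha)}\le2\sqrt L\log N.$$
Take second differences at $\frac12$ with step $d=1/(4\sqrt L)$. That of $F$ has size $d\log N$, and that of $F_p$ has size at most $\frac12d\log N$. Thus $4\|F_p-F\|_\infty\ge\frac12d\log N$. ∎

### C.4 Theorem 3.4 and Corollary 4.4

With $\rho_t=e^{-t}$, differentiation gives $\psi_t(b)=j(\rho_t)-j(\rho_tb)$, where
$$j(x)=\sum_{n\ge1}\frac{x^{2n}}{2n-1}.$$
Given a posterior path with biases $b_t$, define $\beta(t)\in[0,1]$ by $j(\rho_t\beta(t))=\mathbb Ej(\rho_tb_t)$.

Fix $s<t$. Since $j'$ has nonnegative Taylor coefficients, $v\mapsto\log j'(e^v)$ is convex. So $j'(\rho_sx)/j'(\rho_tx)$ is nondecreasing in $x\in(0,1]$. This means that $j(\rho_sx)$ is a convex function of $j(\rho_tx)$. Two applications of Jensen's inequality give
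$$\mathbb Ej(\rho_sb_s)\ge\mathbb Ej(\rho_s|b_t|)\ge j(\rho_s\beta(t)).$$
Hence $\beta(s)\ge\beta(t)$.

Conversely, let $\beta$ be nonincreasing. Take a Markov process of uniform signs $\epsilon_t$ with correlation $\beta(t)/\beta(s)$ between times $s<t$, where $0/0=0$. These correlations multiply along increasing times, so the process exists. Then $b_t=\beta(t)\epsilon_t$ is a posterior path with curve (3).

For Corollary 4.4, a curve (3) lies below $\ell$ exactly when $\beta\ge\beta_\ell$. The least nonincreasing such $\beta$ is $\sup_{r\ge t}\beta_\ell(r)$. In particular $m_p\le\ell^\star$, and (1) gives the entropy bound. ∎

### C.5 Theorem 3.5

For $N=2$, joining two nonincreasing functions $\beta$ at a common value gives another one. So assume $N\ge3$.

Write $\zeta(\mu)=N\mu-\mathbf 1$. For vectors $z$ with $\sum_az_a=0$ and all $z_a>-1$, put
$$\Phi(z)=\frac1N\sum_az_a\log(1+z_a).$$
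Differentiation gives $\psi_t(u)-\psi_t(\mu)=\Phi(\rho\,\zeta(\mu))$, where $\rho=e^{-t}$. For a curve $m$, call $D(\rho)=\psi_t(u)-m(t)$ its *deficit*.

*The slowest local growth.* For $z\ne0$, let
$$\kappa(z)=\frac{d\log\Phi(sz)}{d\log s}\bigg|_{s=1}=1+\frac{\sum_az_a^2/(1+z_a)}{\sum_az_a\log(1+z_a)}.$$
This tends to $2$ as $z\to0$, and to $\infty$ as any coordinate approaches $-1$. The numerator of the last fraction minus its denominator is $-\frac12\sum_az_a^3+O(|z|^4)$. Since $N\ge3$, this is negative at small positive multiples of $(N-1,-1,\dots,-1)$. So $\kappa$ attains a minimum $\kappa_*<2$ at some $z_*\ne0$.

Choose $0<\rho_0<\rho_1<1$ with $z_*/\rho_0\in\zeta(\Delta)$, and put $\gamma=\rho_1/\rho_0$.

*No curve sustains this growth.* For $\mu\ne u$,
$$\frac{\Phi(\rho_1\zeta(\mu))}{\Phi(\rho_0\zeta(\mu))}=\exp\int_{\rho_0}^{\rho_1}\kappa(\rho\,\zeta(\mu))\,\frac{d\rho}\rho>\gamma^{\kappa_*}.$$
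Indeed, equality would force the analytic function $\rho\mapsto\kappa(\rho\,\zeta(\mu))$ to equal $\kappa_*$ on all of $(0,1)$, whereas it tends to $2$ at $0$. The ratio extends continuously to $\mu=u$ with value $\gamma^2$. By compactness, its minimum $\Lambda$ exceeds $\gamma^{\kappa_*}$. The posterior at $\rho_1$ refines the posterior at $\rho_0$, so every curve in $\mathcal K$ satisfies
$$D(\rho_1)\ge\Lambda D(\rho_0). \tag{9}$$

*Joined curves do sustain it.* Fix $\rho'\in[\rho_0,\rho_1]$ and $0<d\le\Phi(z_*)$. Consider the time-constant path that equals $\zeta^{-1}(z_*/\rho')$ with probability $d/\Phi(z_*)$, and $u$ otherwise. Its deficit is
$$d\,\frac{\Phi(\rho z_*/\rho')}{\Phi(z_*)},$$
which is continuous and equals $d$ at $\rho'$.

Join $n$ such curves continuously, with $\rho'=\rho_0\gamma^{k/n}$ for $k=0,\dots,n-1$. Start with $d$ small enough that all subsequent values remain at most $\Phi(z_*)$. The result satisfies
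$$\frac{D(\rho_1)}{D(\rho_0)}=\left(\frac{\Phi(\gamma^{1/n}z_*)}{\Phi(z_*)}\right)^n\longrightarrow\gamma^{\kappa_*}<\Lambda.$$
For large $n$ it violates (9), so it is not in $\mathcal K$. By Lemma C.1(c), it is not even almost everywhere equal to a member of $\mathcal K$. ∎

### C.6 Theorem 4.1

To *reveal a variable gradually* means to disclose it at an independent uniform time. The mean of any function of the posterior then changes affinely. If a filtration lowers the mean posterior entropy continuously from at least $h_F$ to $0$, we obtain a path for $F$ by selecting one instant for each entropy value $h\le h_F$.

By Lemma C.1(a), along any path for $F$ the function $h\mapsto\mathbb E\,i_W(\mu_h)$ is nondecreasing and $1$-Lipschitz. The function $F^*$ is nonnegative, nonincreasing and $1$-Lipschitz, and $F^*(h_F)=0$.

**A family of identities.** Fix $p$, and write $F=F_p$ and $g=I_p(W)$. Let $y$ and $z_\alpha$ be conditionally independent outputs of $x\sim p$ through $W$ and $\mathsf M_\alpha$, with the masks nested in $\alpha$. For a uniform position $J$, let
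$$\pi_\alpha=\mathbb P(x^J\in\cdot\mid J,\ y^{<J},\ z_\alpha^{>J}).$$
Replacing the outputs one position at a time gives
$$I(x;y)-I(x;z_\alpha)=\sum_i\bigl[I(x^i;y^i\mid y^{<i},z_\alpha^{>i})-I(x^i;z_\alpha^i\mid y^{<i},z_\alpha^{>i})\bigr].$$
Dividing by $L$,
$$g=F(\alpha)+\mathbb E[\,i_W(\pi_\alpha)-\alpha H(\pi_\alpha)\,]\qquad(0\le\alpha\le1). \tag{10}$$
The proof of Theorem 3.1(1) also gives $h_F=H(x^J\mid J)$.

**Upper bound.** Starting from $J$ alone, build a filtration in three stages. Along it, the mean entropy $h$ of the posterior $\pi$ of $x^J$ decreases continuously from $h_F$ to $0$. We check that $F^*(h)+\mathbb E\,i_W(\pi)\ge g$ throughout.

1. Reveal $y^{<J}$ gradually. Here $\pi_0$ refines $\pi$, so $\mathbb E\,i_W(\pi)\ge\mathbb E\,i_W(\pi_0)=g$.
2. Reveal $z_\alpha^{>J}$ as $\alpha$ increases from $0$ to $1$. Earlier masks add no information, so $\pi=\pi_\alpha$. The claim follows from (10) and $F^*(h)\ge F(\alpha)-\alpha h$.
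3. Reveal $x^J$ gradually. Now $\pi$ refines $\pi_1$, and $H-i_W$ is concave. Hence
$$F^*(h)+\mathbb E\,i_W(\pi)\ge F(1)-\mathbb E(H-i_W)(\pi)\ge F(1)-\mathbb E(H-i_W)(\pi_1)=g.$$

The resulting path has value at least $g$, so $g\le\overline v_W(F)$.

**Lower bound.** Let $\bar\mu$ be the law of $x^J$. Let $\mathcal P$ be the compact convex set of laws on $\Delta$ with mean $\bar\mu$. By (10),
$$g\ge\max_\alpha\min_{\Pi\in\mathcal P}\bigl\{F(\alpha)+\mathbb E_\Pi[\,i_W-\alpha H\,]\bigr\}.$$
The expression is continuous, concave in $\alpha$, and affine in $\Pi$. The minimax theorem therefore gives one random posterior $\pi$, with mean $\bar\mu$, such that
$$g\ge F^*(\mathbb EH(\pi))+\mathbb E\,i_W(\pi). \tag{11}$$

Starting from $\bar\mu$, gradually reveal $\pi$ and then a token drawn from $\pi$. Since $H(\bar\mu)\ge h_F$, this yields a path for $F$. If $\mathbb EH(\pi)\le h_F$, select the instants so that the path passes through $\pi$. Otherwise $\mu_{h_F}$ refines $\pi$, and $F^*(h_F)=0$. In either case, the value of the path is at most the right side of (11). Thus $g\ge\underline v_W(F)$.

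**Attainment.** Fix an admissible $F$ and a path $\mu$ for it. Put
$$n=\lceil\sqrt L\rceil,\qquad h_k=(1-k/n)h_F,\qquad \nu_k=\mu_{h_k},\qquad R_k=F^*(h_k).$$
These satisfy the hypotheses of Lemma C.3. At every $\alpha$, the function $F$ has a supergradient in $[0,h_F]$, so
$$\min_{0\le h\le h_F}\{F^*(h)+\alpha h\}=F(\alpha).$$
Apply Lemma C.3 to $W$ and the channels $\mathsf M_{l/n}$, $0\le l\le n$. By the Lipschitz bounds, the grids in $h$ and $\alpha$ cost $O(\log N/n)$. We obtain a distribution whose pair $(F_p,I_p(W))$ is within $C\log N/\sqrt L$ of $(F,v_W(F,\mu))$.

Do this for two paths whose values are within $1/\sqrt L$ of the two endpoints. By (7), mixtures of the two distributions give every intermediate $g$ to the stated accuracy. ∎

### C.7 Theorem 4.2

Write $i=i_{\mathsf U_\rho}$.

**Lemma C.4.** For $\alpha\in[0,1]$, the function $i-\alpha H$ attains its minimum on $\Delta$ at some $\mu^\theta$ with $\theta\in[0,1]$, and its maximum at some $u_k$. Moreover, $1\ge\alpha_1\ge\dots\ge\alpha_{N-1}\ge0$.

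*Proof.* By continuity, we may assume $\alpha>0$. Put $c=(1-\rho)/N$ and $\eta(x)=-x\log x$. Up to a constant, the objective is $\sum_af(\mu(a))$, where
$$f(x)=\eta(\rho x+c)-\alpha\eta(x).$$
The second derivative $f''(x)$ has the sign of $\alpha c-\rho(\rho-\alpha)x$. So $f$ is strictly convex up to some $x_*\in(0,\infty]$ and strictly concave beyond it.

*Minimum.* The coordinates in $[0,x_*]$ are equal, since averaging would otherwise lower the sum. At most one coordinate exceeds $x_*$, since two could be moved apart. Up to a permutation, the minimizer is some $\mu^\theta$.

*Maximum.* By the same moves, the coordinates that are at least $x_*$ are equal, and at most one coordinate lies in $(0,x_*)$. If the maximizer is not uniform on its support, it has $k\ge1$ coordinates equal to $y$ and one equal to $z$, with $0<z<y$ and $ky+z=1$.

Along this family, the derivative of the objective in $z$ is
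$$f'(z)-f'(y)=(\rho r-\alpha)\log\frac yz,$$
where
$$r=\frac1{\log(y/z)}\int_z^y\sigma(x)\,\frac{dx}x,\qquad\sigma(x)=\frac{\rho x}{\rho x+c}.$$
It suffices to show that $r$ is strictly increasing in $z$. The derivative can then change sign only from negative to positive, which excludes an interior maximum. We have
$$\frac{dr}{dz}\,\log\frac yz=\frac{r-\sigma(z)}z-\frac{\sigma(y)-r}{ky}. \tag{12}$$
The increasing concave function $\sigma$ lies above its chord on $[z,y]$. The mean of $x$ in the average defining $r$ is the logarithmic mean of $z$ and $y$, which exceeds their harmonic mean $2yz/(y+z)$. Hence
$$r>\sigma(z)+\frac z{y+z}\bigl(\sigma(y)-\sigma(z)\bigr).$$
The first fraction on the right of (12) therefore exceeds $(\sigma(y)-\sigma(z))/(y+z)$, and the second is smaller than this quantity. So $dr/dz>0$.

*Slopes.* Up to a constant, $c_k=k[\eta(c+\rho/k)-\eta(c)]$. Its derivative with respect to $\log k$ is $\rho[1-\log(1+w)/w]$, where $w=\rho/(kc)$. This lies in $[0,1]$ and decreases with $k$. ∎

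**Lower endpoint.** For any path for $F$, and any $h$ and $\alpha$,
$$F^*(h)+\mathbb E\,i(\mu_h)\ge F(\alpha)+\min_\Delta(i-\alpha H).$$
By Lemma C.4, every path therefore has value at least (4).

Conversely, the minimax theorem over all laws on $\Delta$ gives a random posterior $\pi$ for which $F^*(\mathbb EH(\pi))+\mathbb E\,i(\pi)$ equals (4). Permuting its coordinates uniformly at random preserves this quantity and makes its mean $u$. Since $H(u)\ge h_F$, the construction after (11) gives a path with value at most (4).

**Upper endpoint.** Let $h\in[0,h_F]$ be a supergradient of $F$ at $\alpha_k$. Then any path has value at most
$$F^*(h)+\mathbb E\,i(\mu_h)=F(\alpha_k)+\mathbb E(i-\alpha_kH)(\mu_h)\le F(\alpha_k)+c_k-\alpha_k\log k.$$
The last step uses Lemma C.4, including the monotonicity of the slopes.

For the converse, draw a uniform token and gradually reveal the wrong symbols, one at a time in uniformly random order. At mean entropy $h\in[\log k,\log(k+1)]$, the posterior is uniform on $k$ or $k+1$ symbols. Hence $\mathbb E\,i(\mu_h)=c_k+\alpha_k(h-\log k)$, and
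$$F^*(h)+\mathbb E\,i(\mu_h)\ge F(\alpha_k)+c_k-\alpha_k\log k.$$
This path attains (5).

**Simultaneous attainment.** The last path does not depend on $\rho$. For $N=2$, convexity of $\Gamma_\rho$ gives $\mathbb E\,i(\mu_h)\ge\Gamma_\rho(h)$ on every path. Equality holds for all $\rho$ on the path with biases $\pm b$ constructed in Appendix C.4. This proves (6), because values $h>h_F$ cannot lower that minimum.

Finally, add the channels on the time grid of Appendix C.3 to the list in the attainment step of Appendix C.6. Each of these two paths then gives one sequence of distributions that works for all $\rho$. ∎

### C.8 Theorem 4.3

Let $n=\lceil\sqrt L\rceil$. Discard the sequences with $-\log p(x)>L\log N+\sqrt L$, which have total probability at most $e^{-\sqrt L}$. For every remaining $x$, data processing shows that $I_{p,x}$ is monotone along each of the two channel families, with values in $[0,1+\log N]$.

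In each family choose $n+1$ grid points, including both ends, so that $I_q$ varies by at most $N\log N/n$ between neighbors for every distribution $q$. Theorem 3.1(1) and Lemma C.1(b) make this possible.

Group the remaining sequences by the integers $\lfloor nI_{p,x}(W)\rfloor$ at all grid points. These integers form two monotone lists of length $n+1$, with entries at most $(1+\log N)n$. So there are at most $e^{Kn}$ groups, for some $K$ depending only on $N$. Discard the groups of probability below $e^{-(K+1)n}$, which removes probability at most $e^{-n}$.

Let $A$ be a remaining group, and let $p'=p(\cdot\mid A)$. For every channel $W$,
$$\mathbb E_{x\sim p'}I_{p,x}(W)=I_{p'}(W)+\tfrac1LD_{\mathrm{KL}}\bigl(p'W^{\otimes L}\,\big\|\,pW^{\otimes L}\bigr).$$
The divergence is at most $\log(1/p(A))\le(K+1)n$. At a grid point, $I_{p,x}(W)$ varies by at most $1/n$ over $x\in A$. Hence
$$|I_{p,x}(W)-I_{p'}(W)|\le\frac1n+\frac{(K+1)n}L$$
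for every $x\in A$ and every grid point. Monotonicity extends this bound to both families, at an additional cost of $N\log N/n$. ∎
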